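# Hidden Convexity and a Sharp Tractability Threshold for Crowdsensing with Soft Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsensing owner fixes a bid for each of $T$ independent time slots. The goal is to minimize the expected payment while covering at least $k$ slots with probability $1-\epsilon$. This soft chance constraint is nonconvex, and Qu et al. (2016), who posed the problem, treat it as intractable. We prove that it is convex in the *squares* of the success probabilities, on the region where the number of covered slots has variance at least $c_*\ln(2/\epsilon)$, with $c_*=2/(1-\ln 2)\approx6.52$. For convex increasing bidding functions that vanish at zero, the payment is convex in the same variables. Hence, if some optimal solution has variance at least $c_*\ln(2/\epsilon)+1$, an exactly feasible solution within $\eta$ of the optimum can be computed in time polynomial in the input size and $\log(1/\eta)$. The threshold is sharp up to a lower-order term. For every sufficiently small fixed $\epsilon$, the same task is NP-hard when the variance is only promised to be at least $c_*(\ln\frac1\epsilon-\ln\ln\frac1\epsilon)$. We also show that, for $\epsilon\le1/4$, a local optimum with variance at least $30\ln(1/\epsilon)$ is the unique global optimum.

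## 1. Introduction

In crowdsensing, a task owner pays users of mobile devices to report measurements. Whether enough users respond in a time slot is random, and a higher bid makes it more likely. The owner must therefore trade payment against the risk of poor coverage.

Qu et al. (2016) model this tradeoff with chance constraints. Their hard constraint requires every slot to be covered, and it becomes convex after taking logarithms. Their soft constraint requires a prescribed fraction of the slots to be covered with probability $\beta=1-\epsilon$. For this problem, called PB1, they substitute a constraint on the mean and tune it by binary search. Their bound on the resulting loss is a Lagrange multiplier times a term linear in the horizon. This leaves open whether the minimum payment can be computed at all.

The difficulty is that the owner chooses the distribution itself. The constraint is a tail probability of a sum of Bernoulli variables, and its feasible set is nonconvex already for two slots.

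Our starting point is a special feature of the model. The owner pays only upon success, so the expected payment in a slot is the success probability times the bid. This product is convex even in the square of the success probability. We show that the extra curvature cancels the nonconvexity of the constraint once coverage is random enough, and we determine how much randomness is needed.

The contributions are listed below. Throughout, bids are fixed in advance, slots are independent, and bidding functions are convex, increasing and zero at zero. "Variance" means the variance of the number of covered slots.

- **Convexity.** In squared probabilities, the feasible points with variance at least $c_*\ln(2/\epsilon)$ form a convex set. This holds for all $T$, $k$ and $\epsilon$ (Theorem 1).
- **Computation.** If some optimal solution has variance at least $c_*\ln(2/\epsilon)+1$, then PB1 can be solved to any number of bits in polynomial time, without violating the constraint (Theorem 2).
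- **Global optimality.** For $\epsilon\le1/4$, a local optimum with variance at least $30\ln(1/\epsilon)$ is the unique global optimum (Theorem 3). Both variance conditions hold over all sufficiently long horizons when the slots share a bidding function, their participant requirements have bounded ratio, and $\epsilon<1/2$ and the required fraction $\alpha<1$ are fixed (Theorem 4).
- **Hardness.** Solving PB1 to a given number of bits is NP-hard for every fixed rational $\beta\in(\frac32e^{-1/2},1)$, where $\frac32e^{-1/2}\approx0.9098$. For sufficiently small $\epsilon$, it remains NP-hard when all optimal solutions have variance at least $c_*(\ln\frac1\epsilon-\ln\ln\frac1\epsilon)$ (Theorem 5). So $c_*$ cannot be lowered unless P = NP.

Section 2 reviews related work and Section 3 gives the model. Sections 4, 5 and 6 treat convexity, computation and hardness. Section 7 evaluates the thresholds, and Section 8 concludes.

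## 2. Related Work

PB1 is a reliability allocation problem for a $k$-out-of-$T$ system. Derman et al. (1974) study this problem with identical components and give conditions under which equal investment is optimal. Hoeffding (1956), Pledger and Proschan (1971) and Gleser (1975) compare Bernoulli tails under averaging and majorization of the parameters. These results exploit symmetry and do not solve the problem with heterogeneous costs.

The standard convexity theorems for chance constraints concern random data with a fixed distribution. They include the log-concavity theory (Prékopa 1995) and convexity at high confidence levels (Henrion and Strugarek 2008). They do not directly apply here, where the decision sets the probabilities.

For discrete choices, approximation schemes are known through Poisson approximation and moment matching (Li and Yuan 2013, De 2018). For example, De solves the Bernoulli chance-constrained knapsack problem in time $\mathrm{poly}(n)(1/\eta)^{O(\log^2(1/\eta))}$, relaxing the probability by $\eta$. Such schemes need no variance condition. Under our condition, the dependence on $\eta$ is polylogarithmic and the probability is not relaxed. Policies that react to past outcomes are a different problem, which can be treated by dynamic programming (Schmid et al. 2023).

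Our curvature estimate rests on the inequalities of Marcus and Lopes (1957) for elementary symmetric polynomials. Our reduction uses the familiar device of forcing binary choices by a concave quadratic penalty (Sahni 1974). To our knowledge, the convexity theorem and the matching hardness threshold are new.

## 3. Model

The problem of Qu et al. (2016) separates over locations, so we fix one location. Slot $t\in\{1,\dots,T\}$ requires $r_t>0$ participants.

**Definition 1 (Bidding Function).** The bid needed to cover slot $t$ with probability $\rho$ is $b_t(\rho)$. The function $b_t$ is Lipschitz, convex and strictly increasing on $[0,1]$, and $b_t(0)=0$.

The last condition excludes a positive reserve price. It holds in the original model, where $b_t$ is the inverse of an increasing acceptance function from $[0,b_{\max}]$ onto $[0,1]$. The expected payments are
$$f_t(\rho_t)=r_t\rho_tb_t(\rho_t),\qquad F(\rho)=\sum_t f_t(\rho_t).$$
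We write $\partial f_t$ for the subdifferential on the domain $[0,1]$. In particular, $\partial f_t(1)$ contains every number that is at least the left derivative.

Let $X_t$ be independent Bernoulli variables with means $\rho_t$, and let $S=\sum_tX_t$. The sums $S_{-t}$ and $S_{-st}$ omit the indicated slots. For a required fraction $\alpha\in(0,1]$, put $k=\lceil\alpha T\rceil$.

**Definition 2 (Confidence, Variance and Pivotal Probability).**
$$h(\rho)=\Pr\{S\ge k\},\qquad V(\rho)=\sum_t\rho_t(1-\rho_t),\qquad g_t(\rho)=\Pr\{S_{-t}=k-1\}.$$

The function $h$ is nondecreasing and affine in each coordinate. For $s\neq t$,
$$\frac{\partial h}{\partial\rho_t}=g_t,\qquad \frac{\partial^2h}{\partial\rho_s\partial\rho_t}=\Pr\{S_{-st}=k-2\}-\Pr\{S_{-st}=k-1\}.\tag{1}$$
At rational points, these quantities can be computed exactly in polynomial time by convolution.

We use three classical facts.

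- **(F1)** Let $e_j$ be the $j$th elementary symmetric polynomial in $T$ variables, with $1\le j\le T$. Then $e_j/e_{j-1}$ and $e_j^{1/j}$ are concave on the positive orthant (Marcus and Lopes 1957).
- **(F2)** The distribution of $S$ is log-concave and supported on an interval. Each mode is within distance $1$ of the mean (Darroch 1964).
- **(F3)** If $j$ is an integer and $\mathbb ES\le j$, then $\Pr\{S\le j\}\ge1/2$ (Jogdeo and Samuels 1968).

## 4. Convexity of the Soft Chance Constraint

### 4.1. Problem Statement

Fix $\beta=1-\epsilon\in(0,1)$.

**PB1: Crowdsensing with a Soft Chance Constraint**
$$\min\ F(\rho)\qquad\text{subject to}\quad h(\rho)\ge\beta,\quad\rho\in[0,1]^T.$$

Denote the optimal value by $F^*$. For $T=2$ and $k=1$, the points $(\beta,0)$ and $(0,\beta)$ are feasible and their midpoint is not. So PB1 is not convex as written.

### 4.2. Reformulation via Squared Probabilities

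Powers of vectors are taken coordinatewise. We first check that the objective stays convex in $u=\rho^2$.

**Lemma 1.** *The function $u\mapsto f_t(\sqrt u)$ is convex on $[0,1]$. If $p\in(0,1]$ and $\xi\in\partial f_t(p)$, then*
$$f_t(\rho)\ge f_t(p)+\frac{\xi}{2p}(\rho^2-p^2)\qquad\text{for all }\rho\in[0,1].\tag{2}$$

*Proof.* The right derivative with respect to $u=\rho^2$ is $\frac{r_t}{2}\big(b_t(\rho)/\rho+b_t'(\rho)\big)$. Both terms are nondecreasing, since $b_t$ is convex and $b_t(0)=0$. Inequality (2) is the subgradient inequality in $u$. ∎

We treat the constraint for a general exponent $\nu>1$. A *$\nu$-segment* is a curve $\rho(\lambda)$, $0\le\lambda\le1$, with distinct endpoints, along which $\rho^\nu$ is affine in $\lambda$. A point with $0<h(\rho)<1$ is *$\nu$-flat* if
$$\Pr\{S=k-1\}<\nu\Pr\{S=k-2\}.$$
The next lemma is the main step.

**Lemma 2.** *Along a $\nu$-segment, $h$ has no local minimum at an interior point that is $\nu$-flat.*

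*Proof.* Delete the coordinates that are identically $0$ or $1$ on the segment, and reduce $k$ by the number of ones. At the point in question, all remaining coordinates lie in $(0,1)$, and flatness gives $2\le k\le T$. Put
$$\tau=\frac{\Pr\{S=k-1\}}{\Pr\{S=k-2\}}<\nu,\qquad v=\dot\rho\neq0,$$
where dots denote derivatives in $\lambda$. Suppose that $\dot h=\sum_tg_tv_t=0$. It suffices to show that $\ddot h<0$.

Since $\rho_t^\nu$ is affine, $\ddot\rho_t=-(\nu-1)v_t^2/\rho_t$. By (1),
$$\ddot h=\mathcal B-\mathcal A-(\nu-1)\mathcal D,$$
where
$$\mathcal A=\sum_{s\ne t}v_sv_t\Pr\{S_{-st}=k-1\},\qquad \mathcal B=\sum_{s\ne t}v_sv_t\Pr\{S_{-st}=k-2\},\qquad \mathcal D=\sum_t\frac{g_tv_t^2}{\rho_t}>0.$$

Let $d=T-k$, $Z=\prod_t\rho_t$, $x_t=(1-\rho_t)/\rho_t$ and $y_t=v_t/\rho_t$. The probability of exactly $j$ uncovered slots is $Ze_j(x)$. Let primes denote derivatives at $x$ along the straight line in direction $y$. Expanding gives
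$$Ze_{d+1}'=\sum_tg_tv_t=0,\qquad Ze_{d+1}''=\mathcal A,\qquad Ze_{d+2}''=\mathcal B,\qquad \frac{e_{d+2}}{e_{d+1}}=\frac1\tau.$$
Because $e_{d+1}'=0$, concavity of $e_{d+1}^{1/(d+1)}$ gives $\mathcal A\le0$. Concavity of $e_{d+2}/e_{d+1}$ gives $\mathcal B\le\mathcal A/\tau$. Moreover,
$$\mathcal D+\mathcal B=\mathbb E\Big[\Big(\sum_ty_tX_t\Big)^2\mathbf 1\{S=k\}\Big]\ge0.$$
Thus $-\mathcal D\le\mathcal B\le0$ and $\mathcal B-\mathcal A\le(1-\tau)\mathcal B$. Therefore
$$\ddot h\le(\max\{\tau,1\}-\nu)\,\mathcal D<0.\qquad∎$$

### 4.3. The Region of Convexity

We next show that every infeasible point with positive confidence and large variance is flat. Define
$$I(\nu)=\int_0^{\ln\nu}se^{-s}\,ds=1-\frac{1+\ln\nu}{\nu},\qquad v_\nu=\frac{\ln(\nu/\epsilon)}{I(\nu)}.$$
Then $1/I(2)=c_*$ and $v_2=c_*\ln(2/\epsilon)$.

**Lemma 3.** *Suppose that $\Pr\{S=j+1\}$ is positive and at least $\nu\Pr\{S=j\}$. Then*
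$$\sum_t\frac{\rho_t}{\rho_t+\nu(1-\rho_t)}\ge j,\tag{3}$$
*and, for $i\in\{0,1\}$,*
$$\Pr\{S\le j+i\}\le\nu^{i}e^{-I(\nu)V(\rho)}.\tag{4}$$

*Proof.* Reweight the distribution by $\nu^{-S}$. The slots remain independent, and the new mean is the left side of (3). The reweighted distribution has a mode at or above $j+1$, so (F2) gives (3).

Let $K(s)=\ln\mathbb Ee^{-sS}$ and $s_0=\ln\nu$. Inequality (3) says that $j\le-K'(s_0)$. For $s\ge0$,
$$K''(s)=\sum_t\frac{\rho_t(1-\rho_t)e^{-s}}{(1-\rho_t+\rho_te^{-s})^2}\ge e^{-s}V(\rho).$$
Markov's inequality now yields
$$\ln\Pr\{S\le j+i\}\le is_0+K(s_0)-s_0K'(s_0)=is_0-\int_0^{s_0}sK''(s)\,ds\le is_0-I(\nu)V(\rho).\qquad∎$$

**Theorem 1.** *Let $1<\nu\le3$. For all $T$, $k$ and $\epsilon$, the set*
$$\mathcal C_\nu=\{\rho^\nu:\ \rho\in[0,1]^T,\ V(\rho)\ge v_\nu,\ h(\rho)\ge\beta\}$$
*is convex. Furthermore, if $p\in(0,1)^T$ has $V(p)\ge v_\nu$ and $h(p)<\beta$, then*
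$$\sum_tg_t(p)\,p_t^{1-\nu}\,(u_t-p_t^\nu)\ge0\qquad\text{for all }u\in\mathcal C_\nu.\tag{5}$$

*Proof.* A smooth function $\varphi(\rho)$ is concave in $\rho^\nu$ exactly when $\rho\varphi''\le(\nu-1)\varphi'$. For $\varphi=\rho(1-\rho)$, this reads $2\rho(\nu-2)\le\nu-1$, which holds for $\nu\le3$. Hence a $\nu$-segment whose endpoints have variance at least $v_\nu$ has that variance throughout.

A point with $V\ge v_\nu$ and $0<h<\beta$ is $\nu$-flat. Otherwise (4), with $j=k-2$ and $i=1$, would give $1-h\le\epsilon$.

Join two points of $\mathcal C_\nu$ by a $\nu$-segment. The confidence is positive along it. If it fell below $\beta$, its minimum would be attained at an interior $\nu$-flat point, contrary to Lemma 2. This proves convexity.

If (5) failed, $h$ would start below $\beta$ with negative derivative on the $\nu$-segment from $p$ to $u^{1/\nu}$. It ends at or above $\beta$, so we would obtain the same contradiction. ∎

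By Lemma 1 and Theorem 1, PB1 restricted to $V\ge v_2$ is the following convex program.

**PC: Convex Form of PB1**
$$\min\ \sum_tf_t(\sqrt{u_t})\qquad\text{subject to}\quad u\in\mathcal C_2.$$

The chance constraint in PC is exact. The other exponents in Theorem 1 cover $k$-out-of-$T$ allocation with any costs that are convex in $\rho^\nu$.

## 5. Solving the Soft Chance Constraint Problem

### 5.1. A Polynomial-Time Algorithm for PB1

For computational statements, all data are rational. We assume that values and one-sided derivatives of $f_t$ at rational points are rational and computable in polynomial time. We are also given a common Lipschitz constant $M$. This covers polynomial and piecewise linear bidding functions.

Choose a rational $v'\in[v_2,v_2+\frac12]$. For a payment level $z$, let
$$\mathcal K_z=\{\rho^2:\ \rho\in[0,1]^T,\ V(\rho)\ge v',\ h(\rho)\ge\beta,\ F(\rho)\le z\}.$$
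This set is closed and convex.

**Algorithm 1.** Perform a binary search on $z$. For each $z$, run the ellipsoid method on $\mathcal K_z$ and answer a query $u$ as follows.

1. If $u\notin[0,1]^T$, return a violated coordinate bound.
2. Otherwise, choose a rational $p\in(0,1)^T$ with $p^2$ within the requested precision of $u$.
3. If $V(p)<v'$, return the tangent cut of the concave function $V(\sqrt{\cdot})$ at $p^2$.
4. Otherwise, if $h(p)<\beta$, return the cut (5) with $\nu=2$.
5. Otherwise, if $F(p)>z$, return the subgradient cut given by (2).
6. Otherwise, accept $p$ and end the run for this $z$.

Output the cheapest accepted point.

**Theorem 2.** *Suppose that PB1 has an optimal solution with variance at least $c_*\ln(2/\epsilon)+1$. Given $\eta>0$, Algorithm 1 finds a rational $p$ with $h(p)\ge\beta$ and $F(p)\le F^*+\eta$. Its running time is polynomial in the input size and $\log(1/\eta)$.*

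*Proof.* See Appendix A. ∎

### 5.2. Properties of Optimal Solutions of PB1

Theorem 1 does not compare a solution with competitors of small variance. With a larger constant, those competitors can be excluded as well.

Call $p\in(0,1]^T$ *stationary* if $h(p)=\beta$ and, for some $\lambda>0$,
$$\lambda g_t(p)\in\partial f_t(p_t)\qquad\text{for all }t.\tag{6}$$
Thus the marginal payment in each slot is proportional to its pivotal probability.

Every local optimum is stationary. Indeed, the constraint is active because $F$ is strictly increasing. Some slot has $p_t<1$ and $g_t>0$, so the KKT conditions hold. Finally, $\lambda$ and all $p_t$ are positive, because $f_t$ has slope zero at zero and positive slope elsewhere.

**Theorem 3.** *Let $\epsilon\le1/4$. Let $p\in(0,1]^T$ satisfy $h(p)\le\beta$ and $V(p)\ge30\ln(1/\epsilon)$. Then every feasible point $\rho$ of PB1, whatever its variance, satisfies*
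$$\Delta(\rho):=\sum_t\frac{g_t(p)}{p_t}(\rho_t^2-p_t^2)\ge0.\tag{7}$$
*If $p$ is also stationary, then it is the unique global optimum of PB1.*

*Proof.* We first show that every $\rho$ with $\Delta(\rho)\le0$ and $0<h(\rho)<1$ is $2$-flat.

Under $p$, the probabilities $\Pr\{S=k\}$, $\Pr\{S=k-1\}$ and $g_t$ are positive. Since $30\,I(4/3)>1$, inequality (4) with $j=k-1$ and $i=0$ shows that
$$\Pr\{S=k\}<\tfrac43\Pr\{S=k-1\};$$
otherwise $h(p)$ would exceed $\beta$. It follows that $\Pr\{S_{-t}=k\}\le\frac43g_t$. If this failed, log-concavity would also give $g_t>\frac43\Pr\{S_{-t}=k-2\}$, and averaging over $X_t$ would contradict the last display.

Put $q_t=1-p_t$ and $D_t=1+q_t/3$. We obtain
$$\pi_t:=\Pr\{X_t=1\mid S=k\}=\frac{p_tg_t}{\Pr\{S=k\}}\ge\frac{p_t}{D_t},\qquad\sum_t\pi_t=k.$$
Dropping the index $t$, we claim that for all $\rho\in[0,1]$,
$$\frac{\rho}{2-\rho}\le\frac\pi4+\frac{3\pi\rho^2}{4p^2}-\frac{pq}{18}.\tag{8}$$
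It suffices to take $\pi=p/D$. Note that $pD\le1$ and $\rho/(2-\rho)\le(\rho+\rho^2)/2$. Maximizing a concave quadratic gives
$$\frac{\rho+\rho^2}{2}-\frac{3\rho^2}{4pD}\le\frac{pD}{4(3-2pD)}.$$
Also, $3-2pD-D^2=\frac23q+\frac59q^2\ge\frac23qD$. Hence
$$\frac{p}{4D}-\frac{pD}{4(3-2pD)}=\frac{p\,(3-2pD-D^2)}{4D(3-2pD)}\ge\frac{pq}{18},$$
which proves (8).

The inequality $\Delta(\rho)\le0$ is equivalent to $\sum_t\pi_t\rho_t^2/p_t^2\le k$. Summing (8) and using $V(p)\ge30\ln4>36$, we get
$$\sum_t\frac{\rho_t}{2-\rho_t}\le k-\frac{V(p)}{18}<k-2.$$
By (3) with $\nu=2$ and $j=k-2$, the point $\rho$ is $2$-flat.

Now let $\rho$ be feasible with $\Delta(\rho)<0$. On the $2$-segment from $p$ to $\rho$, we have $\Delta\le0$ and $h>0$. The confidence starts at or below $\beta$ with derivative $\Delta(\rho)/2<0$, and it ends at or above $\beta$. It therefore has an interior minimum at a $2$-flat point. This contradicts Lemma 2 and proves (7).

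Finally, let $p$ be stationary, and let $\rho\neq p$ be feasible. Suppose that $\Delta(\rho)=0$. By Lemma 2, $h>\beta$ at the interior points of the segment from $p$ to $\rho$. Scaling such a point down slightly gives a feasible point with $\Delta<0$, contrary to (7). So $\Delta(\rho)>0$. By (2) and (6),
$$F(\rho)-F(p)\ge\lambda\Delta(\rho)/2>0.\qquad∎$$

Theorem 3 also gives a checkable lower bound. For any $p$ satisfying its hypotheses, minimizing $F$ subject to the single inequality (7) is a separable convex problem in $\rho^2$. Its value is at most $F^*$, with equality when $p$ is stationary.

### 5.3. Two Special Cases of PB1

We now bound the variance of the optimum in terms of the input. The first case is the family simulated by Qu et al. (2016), in which only the requirement $r_t$ varies with time.

**Theorem 4.** *Let $\epsilon<1/2$. Suppose that all slots have the same bidding function and that $\max_tr_t\le H\min_tr_t$. Then every optimal solution $\rho^*$ satisfies*
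$$V(\rho^*)\ge\frac{(k-1)(T-k)}{3HT}-\sqrt{T\ln(1/\epsilon)}.$$
*In particular, for fixed $\alpha\in(0,1)$, $H$ and $\epsilon$, the variance conditions of Theorems 2 and 3 hold at every optimum for all sufficiently large $T$.*

*Proof.* Each $f_t$ is strictly convex. So for $\lambda>0$ there is a unique $p\in(0,1]^T$ with $\lambda\in\partial f_t(p_t)$ for all $t$, and $p$ depends continuously on $\lambda$. Choose $\lambda$ so that $h(p)=\beta$. This is the equal-marginal solution that the binary search of Qu et al. approximates.

Put $x=\sum_tp_t-k+1$. By (F3), $x>0$ and $\sum_t\rho_t^*>k-1$. Since $\Pr\{S\le k-1\}=\epsilon$ under $p$, Hoeffding's inequality gives $x\le\sqrt{T\ln(1/\epsilon)/2}$.

For scalars $p\in(0,1]$ and $\rho\in[0,1]$,
$$\frac{\rho^2}{p}-p\ge\frac32(\rho^2-p)+\frac12p(1-p).$$
Indeed, both sides are affine in $\rho^2$, and the inequality holds at $\rho=0$ and $\rho=1$. Because $F(\rho^*)\le F(p)$, inequality (2) shows that the left sides sum to at most zero at $\rho^*$. Substituting $\sum_t(\rho_t^*)^2=\sum_t\rho_t^*-V(\rho^*)$ gives
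$$V(\rho^*)\ge V(p)/3-x.\tag{9}$$

Let $b$ be the common bidding function. The number $\lambda/(2r_tp_t)$ is a subgradient of the convex function $\sqrt u\,b(\sqrt u)$ at $p_t^2$. Hence $p_s<p_t$ implies $r_sp_s\ge r_tp_t$. Therefore
$$\min_tp_t\ge\frac{\max_tp_t}{H}\ge\frac{k-1}{HT},\qquad V(p)\ge\frac{k-1}{HT}\,(T-k+1-x).$$
Insert this into (9), and use $\frac43x\le\sqrt{T\ln(1/\epsilon)}$. ∎

Inequality (9) does not use the common bidding function, so it provides a test for arbitrary instances with $\epsilon<1/2$.

The second case is the time-independent one, for which Qu et al. propose a constant bid.

**Corollary 1.** *Let $\epsilon\le1/4$, and suppose that $r_t$ and $b_t$ do not depend on $t$. Define $\bar\rho$ by $\Pr\{\mathrm{Bin}(T,\bar\rho)\ge k\}=\beta$. If $T\bar\rho(1-\bar\rho)\ge30\ln(1/\epsilon)$, then $(\bar\rho,\dots,\bar\rho)$ is the unique optimum of PB1.*

*Proof.* This vector is stationary by symmetry, so Theorem 3 applies. ∎

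Some variance condition is needed. For $T=2$, $k=1$, $f_t(\rho)=\rho^2$ and $\beta=0.99$, the constant solution costs $1.62$, while $(0.99,0)$ costs $0.9801$.

## 6. Hardness below the Threshold

In this section, *solving PB1* means computing $F^*$ within an additive error $\eta$ given in binary. The ratio $2$ that governed convexity also governs hardness.

**Lemma 4.** *Fix a rational $\beta\in(0,1)$, an integer $k_0$ and a rational vector $p^0\in(0,1)^{n_0}$. Suppose that the success count $S_0$ under $p^0$ satisfies*
$$\Pr\{S_0\ge k_0\}=\beta,\qquad\Pr\{S_0=k_0+1\}>2\Pr\{S_0=k_0\}.\tag{10}$$
*Then solving PB1 at confidence $\beta$ is NP-hard. This holds even if all $r_t=1$, each bidding function has two linear pieces, and every optimal solution has variance at least $V(p^0)-1$.*

*Proof.* See Appendix B. ∎

**Theorem 5.**

*(a) For every fixed rational $\beta\in(\frac32e^{-1/2},1)$, solving PB1 is NP-hard.*

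*(b) For every sufficiently small fixed rational $\epsilon>0$, solving PB1 is NP-hard even on instances in which every optimal solution has variance at least*
$$c_*\Big(\ln\frac1\epsilon-\ln\ln\frac1\epsilon\Big).$$

*Proof.* It suffices to find a real vector satisfying (10). We can then approximate all coordinates but one by rationals and solve the affine equation in (10) for the remaining coordinate. This preserves the strict inequality and changes the variance arbitrarily little.

(a) Let each of $n_0$ slots fail with probability $x/n_0$, and put $k_0=n_0-1$. As $n_0\to\infty$,
$$\Pr\{S_0\ge k_0\}\to(1+x)e^{-x},\qquad\frac{\Pr\{S_0=k_0+1\}}{\Pr\{S_0=k_0\}}\to\frac1x.$$
The solution of $(1+x)e^{-x}=\beta$ has $x<1/2$. For large fixed $n_0$, a nearby value of $x$ therefore satisfies (10).

(b) Let $N_x$ be Poisson with mean $x$. Stirling's formula gives
$$\ln\Pr\{N_{2j+3}=j-1\}=-(1-\ln2)\,j-\tfrac12\ln j+O(1).$$
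Let $k_0$ be the largest $j$ for which this probability is at least $\epsilon$. Then
$$2k_0=c_*\Big(\ln\frac1\epsilon-\frac12\ln\ln\frac1\epsilon\Big)+O(1).$$
There is an $x\ge2k_0+3$ with $\Pr\{N_x\le k_0-1\}=\epsilon$. For this $x$,
$$\frac{\Pr\{N_x=k_0+1\}}{\Pr\{N_x=k_0\}}=\frac{x}{k_0+1}>2.$$
Approximate $N_x$ by a binomial variable with large fixed $n_0$, adjusting its mean slightly to keep the tail equal to $\epsilon$. This gives (10) with $V(p^0)\ge2k_0+2$. For small $\epsilon$, Lemma 4 yields the claim. ∎

The reduction is from Subset Sum, so the hardness is weak. Unless P = NP, it excludes exactly the kind of algorithm that Theorem 2 provides, namely one polynomial in $\log(1/\eta)$.

## 7. Numerical Evaluation

The table evaluates the two variance conditions, rounded up. No simulation is involved.

| $\beta$ | Theorem 2: $c_*\ln(2/\epsilon)+1$ | Theorem 3: $30\ln(1/\epsilon)$ |
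|---|---|---|
| 0.91 | 21.3 | 72.3 |
| 0.95 | 25.1 | 89.9 |
| 0.99 | 35.6 | 138.2 |
| 0.999 | 50.6 | 207.3 |

For scale, 720 hourly slots, each covered with probability $0.92$, have variance about $53$. The simulations of Qu et al. (2016) use $T=70$, where the variance is at most $17.5$, so that horizon is too short for these two guarantees. Their confidence levels, from $0.91$ to $0.99$, all lie in the range of Theorem 5(a).

## 8. Conclusions

For bids fixed in advance and no reserve price, the complexity of the soft chance constraint problem is governed by the variance of optimal coverage. When this variance is at least $c_*\ln(2/\epsilon)+1$, the problem reduces to a convex program in squared probabilities and is solvable in polynomial time. For small $\epsilon$, lowering this requirement by $O(\ln\ln(1/\epsilon))$ makes the problem NP-hard. The constant $30$ in Theorem 3 is not optimized, and we leave open whether it can be reduced to $c_*$ asymptotically.

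## Appendix A. Proof of Theorem 2

We use the central-cut ellipsoid method (Grötschel et al. 1988, Theorem 3.2.1) in the following form. Let $\mathcal K\subseteq[0,1]^T$ be closed and convex. Suppose that an oracle, given a rational $u$ and $\delta'>0$, either accepts or returns $c$ with
$$\|c\|_\infty=1,\qquad c^\top w\le c^\top u+\delta'\quad\text{for all }w\in\mathcal K.$$
Then, in oracle-polynomial time in $T$ and $\log(1/\omega)$, either the oracle accepts or the method encloses $\mathcal K$ in an ellipsoid of volume at most $\omega$.

In step 2 of Algorithm 1, take $\|p^2-u\|_\infty\le\delta'/T$. The cuts in steps 3 to 5 have rational normals and define valid half-spaces through $p^2$. After normalization, they meet the oracle requirement. The normal in step 3 can vanish only if $\mathcal K_z$ is empty, and then any cut is valid. Accepted points are checked in exact arithmetic.

It remains to bound the volume of $\mathcal K_z$ from below when $z\ge F^*+\eta/4$. Let $\rho^*$ be an optimum with $V(\rho^*)\ge v_2+1$, and set
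$$\delta=\min\Big\{\frac1{8T},\frac{\eta}{4TM}\Big\},\qquad\delta_1=\frac{\epsilon\delta^T}{2T},\qquad\bar\rho_t=\rho_t^*+\delta(1-\rho_t^*).$$
Passing from $\rho^*$ to $\bar\rho$ gives each slot an independent second chance, with success probability $\delta$. All second chances succeed with probability $\delta^T$. Hence $h(\bar\rho)\ge\beta+\epsilon\delta^T$.

Both $h$ and $V$ are $1$-Lipschitz in each coordinate. Every point of the box $\prod_t[\bar\rho_t-\delta_1,\bar\rho_t]$ therefore satisfies
$$h\ge\beta,\qquad V\ge v_2+1-T\delta\ge v',\qquad F\le F^*+\eta/4.$$
Since $\bar\rho_t\ge\delta$, the image of this box under squaring has volume at least $(\delta\delta_1)^T$. Take $\omega$ to be half this number. Then $\log(1/\omega)$ is polynomially bounded, and every run with $z\ge F^*+\eta/4$ accepts a point.

Bisect the interval $[0,F(1,\dots,1)+\eta]$ until its length is at most $\eta/2$. Its lower end stays below $F^*+\eta/4$, and the run at its upper end accepts. The output is thus feasible and costs at most $F^*+\eta$. ∎

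## Appendix B. Proof of Lemma 4

Take a Subset Sum instance with positive integers $a_1,\dots,a_n$ and target $a_0$, where $0<a_0<W:=\sum_{i\geq1}a_i$. We may assume that $W$ exceeds any given constant. Put
$$\delta=W^{-4},\qquad\theta=\delta W,$$
so that $\theta^2=o(\delta)$ and $\theta^3=o(\delta^2)$. All implied constants depend only on $p^0$ and $k_0$.

**Background slots.** Let $B_0=\Pr\{S_0=k_0\}$ under $p^0$. Raise the first coordinate of $p^0$ by $O(\theta)$ to obtain a rational vector $p$ under which
$$\Pr\{S_0\ge k_0\}=\beta+\delta a_0B_0.$$
Under $p$, define
$$B=\Pr\{S_0=k_0\},\qquad\tau=\frac{\Pr\{S_0=k_0+1\}}{B},\qquad C=\frac{\delta a_0B_0}{B}=\delta a_0+O(\theta^2).$$
By (10), we can fix a rational constant $\kappa\in(0,\frac12)$ such that, with $\mu=2-\kappa$, the number $\chi=\mu(\tau-1)/2-1$ exceeds a positive constant for all large $W$.

Create $n_0$ background slots with bidding functions
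$$b_j(\rho)=\theta^3\rho+n\theta^{-3}(\rho-p_j)^+.$$

**Item slots.** Create $n$ further slots with
$$b_i(\rho)=(1-\kappa-\xi_i)\rho+\kappa(\rho-1+\delta a_i)^+,\qquad\xi_i=(\chi+\kappa)\delta a_i/2.$$
Set $T=n_0+n$, $k=k_0+n$ and all $r_t=1$. All bidding functions satisfy Definition 1, and the instance has polynomial size.

Write the item probabilities as $1-q_i$. Let $Q=\sum_iq_i$, and let $N$ be the number of uncovered item slots. The coverage event is $S_0\ge k_0+N$. Define
$$s=C-Q-\frac{\tau-1}{2}\Big(Q^2-\sum_iq_i^2\Big),\qquad\phi_i(q)=\chi q(\delta a_i-q)+\kappa(1-q)(q-\delta a_i)^+.$$

**Two expansions.** Assume that $Q=O(\theta)$. By inclusion and exclusion,
$$\Pr\{N\ge1\}=Q-e_2(q)+O(\theta^3),\qquad\Pr\{N\ge2\}=e_2(q)+O(\theta^3),\qquad\Pr\{N\ge3\}=O(\theta^3).$$
With the background at $p$, this gives
$$h=\beta+Bs+O(\theta^3).\tag{11}$$

Direct expansion of the item payment gives
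$$f_i(1-q)=f_i(1)-\mu q+\chi\delta a_iq+(1-\xi_i)q^2+\kappa(1-q)(q-\delta a_i)^+.$$
From the definition of $s$,
$$-\mu Q=-\mu C+\mu s+(1+\chi)\Big(Q^2-\sum_iq_i^2\Big),\qquad Q^2=C^2+O(\theta|s|+\theta^3).$$
Set $z=\sum_if_i(1)-\mu C+(1+\chi)C^2$, which is computable from the input. Summing over the items yields
$$\sum_if_i(1-q_i)=z+\mu s+\sum_i\phi_i(q_i)+O(\theta|s|+\theta^3).\tag{12}$$

**Location of optimal solutions.** The point with background $p$ and $q=0$ is feasible and costs at most $2n$. So every optimum has $\rho_j\le p_j+O(\theta^3)$ in each background slot. Replacing its background by $p$ therefore leaves $h\ge\beta-O(\theta^3)$.

With background $p$, we have $h\le\beta+BC-B\Pr\{N\ge1\}$. Thus $1-e^{-Q}\le\Pr\{N\ge1\}=O(\theta)$. Together with (11), this shows that every optimum satisfies
$$Q=O(\theta),\qquad s\ge-O(\theta^3).\tag{13}$$

Feasibility also requires $\Pr\{S_0\ge k_0\}\ge\beta$. This probability is $\beta+O(\theta)$ at $p$. It is nondecreasing and affine in each coordinate, and its slopes at $p$ are bounded away from zero. Hence every optimum also has $\rho_j\ge p_j-O(\theta)$. Its variance is then at least $V(p^0)-O(\theta)\ge V(p^0)-1$, as required.

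**Yes-instances.** Suppose that $\sum_{i\in J}a_i=a_0$. Put the background at $p$. Take $q_i=\delta a_i$ for $i\in J$, and $q_i=0$ otherwise. Then $s=O(\theta^2)$, so $h=\beta+O(\theta^2)$.

The confidence is affine in each $q_i$, with slope $-B+O(\theta)$. We can therefore make $h=\beta$ by lowering one $q_i$ with $i\in J$, or by raising one with $i\notin J$. The change is $O(\theta^2)=o(\delta)$, so this $q_i$ stays in $[0,\delta a_i]$. Now (11) gives $s=O(\theta^3)$, and $\sum_i\phi_i(q_i)=O(\theta^3)$. The background costs $O(\theta^3)$. By (12),
$$F^*\le z+O(\theta^3).$$

**No-instances.** Take an optimum, and let $d_i$ be the distance from $q_i$ to $\{0,\delta a_i\}$. There is a rational constant $c\in(0,1)$ with $\phi_i(q_i)\ge c\,\delta d_i$. Indeed, if $q_i\le\delta a_i$, then $\phi_i(q_i)\ge\chi\delta d_i/2$. If $q_i>\delta a_i$, then by (13),
$$\phi_i(q_i)=d_i\big(\kappa(1-q_i)-\chi q_i\big)\ge\kappa d_i/2.$$

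No subset sums to $a_0$, and $Q=\delta a_0-s+O(\theta^2)$. Hence $|s|+\sum_id_i\ge\delta/2$. Since $\mu>3/2$, equations (12) and (13) give
$$F^*\ge z+|s|+c\,\delta\sum_id_i-O(\theta^3)\ge z+\frac{c\,\delta^2}{2}-O(\theta^3).$$

Because $\theta^3=o(\delta^2)$, computing $F^*$ within $\eta=c\,\delta^2/8$ decides the Subset Sum instance. ∎
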